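# On sums of normalized gradients of pseudoconvex functions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Demand theory is one of the sources of generalized convexity. A consumer who spends a unit income at prices $p$ is described by an indirect utility function $f(p)$, and by Roy's identity the bundle bought is a normalized gradient of $f$. Under the usual regularity assumptions this map has two basic properties (see [12]):

- (i) the value of the bundle equals the income;
- (ii) the Slutsky matrix of the first $n-1$ goods is symmetric and negative definite.

Up to a negative factor, the matrix in (ii) is a quasi-Hessian in the sense of Komlósi [13], so (ii) is his sufficient condition for strict pseudoconvexity. Property (i) passes from individuals to a market. In 1973 Sonnenschein [18] asked whether anything else does, when the distribution of income is fixed.

Throughout the paper $n\ge 2$, $P=(0,\infty)^n$, $U\subset P$ is a nonempty open convex set, and $k\in\{2,3,\dots,\infty\}$. "Near $K$" means "on some open convex subset of $U$ containing $K$".

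**Definition 1.1.** A function $f\in C^2(U)$ is called *regular* if at every $p\in U$ we have $p^\top\nabla f(p)<0$ and

$$(QH)\qquad \xi\ne0,\ \nabla f(p)^\top\xi=0\quad\text{implies}\quad \xi^\top\nabla^2f(p)\xi>0 .$$

Its *normalized gradient*, or *demand*, is
$$x_f(p)=\frac{\nabla f(p)}{p^\top\nabla f(p)} .$$

**Definition 1.2.** A map $X:U\to\mathbb R^n$ is a *Walras map* if $p^\top X(p)=1$ on $U$. *Shares* are positive constants $w_1,\dots,w_N$ with sum $1$. A *decomposition* of $X$ is an identity

$$(DEC)\qquad X=w_1x_{f_1}+\dots+w_Nx_{f_N}$$

with regular $f_i$. It is *of class $C^k$* if the $f_i$ are, and *positive* if all the $x_{f_i}$ take their values in $P$.

The companion problem for excess demand, where incomes are values of endowments, was solved by Sonnenschein, Mantel and Debreu [17, 14, 7]. Debreu's theorem holds on compact price sets with $n$ consumers. Much less is known for fixed incomes; the early work is reviewed in [16]. Sonnenschein [18] and Diewert [8] treated first derivatives at one point, and Andreu [2] treated finite sets of prices. The closest earlier result is due to Chiappori and Ekeland [5]. Using the Cartan–Kähler theorem, they proved that a *real analytic* Walras map is *locally* the sum of $n$ individual demands. To my knowledge, neither restriction has been removed since.

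The aim of this paper is to remove both. We prove the following for Walras maps $X$ of class $C^k$, $2\le k\le\infty$.

- Near any compact subset of $U$, $X$ has a $C^k$ decomposition with $n$ consumers and arbitrary prescribed shares (Theorem 5.1). The individual demands may have negative coordinates.
- Near any point at which $X$ is positive, such a decomposition can be chosen positive (Theorem 5.3).
- On compact sets, positivity does restrict $X$. Up to an arbitrarily small admixture of Cobb–Douglas demand, the only restrictions are the revealed preference inequalities on finite samples (Theorem 6.4). Here the number of consumers is finite, but we give no bound for it.

Section 7 shows that in the first statement the number $n$, the compactness and, for $n\ge3$, the class $C^2$ cannot be relaxed for regular consumers.

The obstacle in the nonanalytic case is that the differential system behind (DEC) loses a derivative. We shall see that the terms responsible form a gradient, and that with $n$ consumers there is one spare unknown with which this gradient can be made zero.

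## 2. The quasi-Hessian and individual demand

By [13, Theorem 6.1], condition (QH) at a noncritical point is equivalent to the positive definiteness of the quasi-Hessian. It is also equivalent to the positive definiteness of $\nabla^2f+r\nabla f\nabla f^\top$ for all large $r$. By [13, Theorem 7.2], a regular function is strictly pseudoconvex. In terms of demand this reads

$$(2.1)\qquad p\ne q,\ f(q)\le f(p)\quad\text{implies}\quad q^\top x_f(p)>1 .$$

We first check that a normalized gradient is a demand in the usual sense. The argument is a form of the standard duality between direct and indirect utility.

**Proposition 2.1.** *Let $f$ be regular on $U$ and let $K\subset U$ be compact. There is a concave, strictly increasing function $V:\mathbb R^n\to\mathbb R$ such that, for every $p\in K$, $x_f(p)$ is the only maximum point of $V$ on $\{\xi:p^\top\xi\le1\}$.*

**Proof.** Take a compact convex set $K_1\subset U$ with $K$ in its interior. By compactness, a single $r>0$ makes $\nabla^2f+r\nabla f\nabla f^\top$ positive definite on $K_1$. Replacing $f$ by $e^{rf}$ does not change $x_f$, so we may assume $\nabla^2f\succeq 2cI$ on $K_1$ with $c>0$.

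Put $\mu(p)=-p^\top\nabla f(p)>0$. For $p,q\in K_1$ write $\Delta=f(q)-f(p)$ and $\vartheta=\mu(q)/\mu(p)$. There are constants with $\vartheta\ge m>0$ and $|\vartheta-1|\le C|q-p|$. Hence
$$\vartheta\,\nabla f(p)^\top(q-p)\le\vartheta\Delta-mc|q-p|^2\le\Delta+C'\Delta^2 .$$
For $\Delta<0$ the left side is also at most $m\Delta$. Choose $s>2C'e^{1/m}$. If $\Delta\ge-1/(sm)$, then $(e^{s\Delta}-1)/s\ge\Delta+C'\Delta^2$. Otherwise $(e^{s\Delta}-1)/s\ge-1/s\ge m\Delta$. In both cases

$$(2.2)\qquad \vartheta\,\nabla f(p)^\top(q-p)\le(e^{s\Delta}-1)/s .$$

The function
$$V(\xi)=\min_{q\in K_1}e^{-sf(q)}\Big(-\frac1s+\mu(q)(q^\top\xi-1)\Big)$$
is concave and strictly increasing. Inequality (2.2) gives $V(x_f(p))\ge-e^{-sf(p)}/s$. If $p^\top\xi\le1$, the choice $q=p$ gives $V(\xi)\le-e^{-sf(p)}/s$. Equality requires that $p^\top\xi=1$ and that the minimum be attained at the interior point $q=p$. Differentiating in $q$ then yields $\nabla f(p)+\mu(p)\xi=0$, that is, $\xi=x_f(p)$. ■

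A consumer with income $w$ and utility $V(\xi/w)$ demands $wx_f(p)$. Thus (DEC) says that $X$ is the demand of $N$ utility maximizers with incomes $w_i$.

It is convenient to use the last good as the unit of account. Put
$$z=(y,t),\qquad y=(p_1/p_n,\dots,p_{n-1}/p_n),\qquad t=1/p_n .$$
The map $p\mapsto z$ is a projective diffeomorphism of $P$ onto itself. A prime on a vector of $\mathbb R^n$ denotes its first $n-1$ coordinates. A Walras map $X$ is determined by $X'$, and $X'$ is arbitrary.

**Lemma 2.2.** *Let $f\in C^2(U)$ and $g(z)=f(p)$. Then $f$ is regular if and only if $\partial_tg>0$ and $g$ satisfies (QH). In this case $x'=x_f'$, as a function of $z$, equals $-\nabla_yg/\partial_tg$, and the Slutsky matrix*

$$(2.3)\qquad S=D_yx'+(\partial_tx')\,x'^\top$$

*is symmetric and negative definite.*

**Proof.** Since $p=(y,1)/t$, we have $\partial_tg=-p^\top\nabla f/t$ and $\nabla_yg=(\nabla f)'/t$. Condition (QH) says that along every line the second derivative is positive wherever the first one vanishes. This property survives a smooth change of parameter, and projective maps take segments to segments. This proves the equivalence and the formula for $x'$.

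A level surface of $g$ is locally a $C^2$ graph $t=h(y)$ with $\nabla h(y)=x'(y,h(y))$. So $S=\nabla^2h$ is symmetric. Differentiating $g(y,h(y))=\text{const}$ twice, we get
$$\xi^\top\nabla^2g\,\xi=-\partial_tg\;v^\top Sv\qquad\text{for }\xi=(v,\nabla h^\top v).$$
Hence $S$ is negative definite. ■

The matrix $-\partial_tg\,S$ is the quasi-Hessian of $g$ in the coordinate basis. By the lemma, decomposing $X$ amounts to solving

$$(2.4)\qquad \sum_iw_i\frac{\nabla_yg_i}{\partial_tg_i}=A,\qquad\text{where }A=-X',$$

with functions $g_i$ that satisfy $\partial_tg_i>0$ and (QH).

## 3. Splitting off a gradient

Let $\|\cdot\|_m$ denote the supremum norm of a function on $\mathbb R^n$ together with its derivatives of order at most $m$. Let $\mathcal C$ be the Banach space of $C^2$ functions on $\mathbb R^n$ whose derivatives of order at most two are bounded and uniformly continuous. Multiplication is continuous in $\mathcal C$, and $a\mapsto1/a$ is a $C^\infty$ map on the open set $\{\inf a>0\}$. We also need the Banach space
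$$\mathcal E=\{u\in\mathcal C:\partial_tu\in\mathcal C\},\qquad\|u\|_{\mathcal E}=\|u\|_2+\|\partial_tu\|_2 .$$

For $a,b\in\mathcal C$ the field $a\nabla b$ is in general only of class $C^1$. The next lemma shows that it is of class $C^2$ up to a gradient.

**Lemma 3.1.** *There are bounded bilinear maps $\Pi:\mathcal C\times\mathcal C\to\mathcal C$ and $B:\mathcal C\times\mathcal C\to\mathcal C^n$, commuting with translations, such that*

$$(3.1)\qquad a\nabla b=\nabla\Pi(a,b)+B(a,b).$$

*Moreover, $\Pi$ is bounded from $\mathcal C\times\mathcal E$ to $\mathcal E$.*

**Proof.** Fix an even function $\rho\in C_c^\infty(\mathbb R^n)$ with integral $1$. For $j\ge0$ let $b_j$ be the convolution of $b$ with $2^{jn}\rho(2^j\,\cdot)$, and put $\Delta_jb=b_{j+1}-b_j$. Taylor's formula and the evenness of $\rho$ give
$$\|\nabla^m\Delta_jb\|_0\le C2^{-j(2-m)}\|b\|_2\qquad(m=0,1,2).$$
If $c\in C^1$ and $\|c\|_1<\infty$, then
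$$\|c_j-c\|_0\le C2^{-j}\|c\|_1,\qquad\|\nabla^mc_j\|_0\le C2^{j(m-1)}\|c\|_1\quad(m=1,2).$$

We claim that for $\sigma\in\{0,1\}$ the series
$$T_\sigma(c,b)=\sum_{j\ge0}c_{j+\sigma}\,\Delta_jb$$
converges in $\mathcal C$, and that $\|T_\sigma(c,b)\|_2\le C\|c\|_1\|b\|_2$.

Apply the Leibniz rule to a derivative of order at most two of the $j$-th term. Every resulting product is at most $C2^{-j}\|c\|_1\|b\|_2$, except possibly $c_{j+\sigma}\Delta_j\partial^\alpha b$ with $|\alpha|=2$. In this product we may replace $c_{j+\sigma}$ by $c$, with an error of the same summable size. What remains telescopes:
$$\sum_{j<J}c\,\Delta_j\partial^\alpha b=c\,(\partial^\alpha b_J-\partial^\alpha b_0).$$
This is bounded by $C\|c\|_0\|b\|_2$, and it converges uniformly because $\partial^\alpha b$ is uniformly continuous. The claim follows.

Now sum over $j$ the identity
$$a_{j+1}\nabla b_{j+1}-a_j\nabla b_j=\nabla(a_j\Delta_jb)+(\nabla b_{j+1})\Delta_ja-(\nabla a_j)\Delta_jb .$$
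We obtain (3.1) with
$$\Pi(a,b)=T_0(a,b),\qquad B(a,b)=a_0\nabla b_0+T_1(\nabla b,a)-T_0(\nabla a,b).$$
These maps are bounded by the claim, and they commute with translations. The last coordinate of (3.1) reads $\partial_t\Pi(a,b)=a\,\partial_tb-B_n(a,b)$, which proves the final assertion. ■

**Remark 3.2.** The operators $T_\sigma$ are paraproducts in the sense of Bony [4]. The idea of replacing a Nash–Moser iteration by a reformulation that loses no derivatives goes back to Günther [9] and, with paraproducts, to Hörmander [11].

## 4. A perturbation theorem

Fix shares $w_1,\dots,w_n$. All our decompositions will come from the system

$$(4.1)\qquad\sum_{i=1}^nw_i\,\frac{\beta_i+\kappa\nabla_yu_i}{\gamma_i+\partial_tu_i}=A$$

of $n-1$ equations for $u=(u_1,\dots,u_n)$. Its data are $\beta_i,A\in\mathcal C^{n-1}$, $\gamma_i\in\mathcal C$ and $\kappa\in\mathbb R$. The tuples $\mathbf d=(\beta,\gamma,\kappa,A)$ form a Banach space $\mathcal D$. We say that $\mathbf d$ is *of class $C^k$* if its functions are of class $C^k$ and constant outside a compact set. A *box* is a product of $n$ nondegenerate bounded intervals.

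**Theorem 4.1.** *Let $\Omega$ be a compact box and let $\mathbf d^0=(\beta^0,\gamma^0,\kappa^0,A^0)$ be of class $C^\infty$. Suppose that*

- (i) *$\gamma_i^0>0$ and $A^0=\sum_iw_i\beta_i^0/\gamma_i^0$ on $\mathbb R^n$;*
- (ii) *the $n$ vectors $(\beta_i^0,\gamma_i^0)$ are linearly independent at each point of $\Omega$.*

*Then there are a neighborhood $\mathcal N$ of $\mathbf d^0$ in $\mathcal D$ and a constant $C$ with the following property. For every $\mathbf d\in\mathcal N$ of class $C^k$ there is $u\in\mathcal E^n$ of class $C^k$ such that $\gamma_i+\partial_tu_i>0$, (4.1) holds on $\Omega$, and*

$$(4.2)\qquad\|u\|_{\mathcal E}\le C\Big\|A-\sum_iw_i\beta_i/\gamma_i\Big\|_2 .$$

**Proof.** *Reformulation.* For $(u,\mathbf d)$ close to $(0,\mathbf d^0)$ the functions $\gamma_i+\partial_tu_i$ have positive infima. Put
$$\lambda_i=\frac{w_i}{\gamma_i+\partial_tu_i},\qquad\lambda_i^0=\frac{w_i}{\gamma_i^0},\qquad\mu_i=\lambda_i-\lambda_i^0 .$$
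Define $\Phi=(\Phi_1,\Phi_2)$ by
$$\Phi_1(u,\mathbf d)=\sum_i\Big(\lambda_i\beta_i+\kappa B'(\mu_i,u_i)-\kappa u_i\nabla_y\lambda_i^0\Big)-A,$$
$$\Phi_2(u,\mathbf d)=\sum_i\Big(\lambda_i^0u_i+\Pi(\mu_i,u_i)\Big),$$
where $B'$ consists of the first $n-1$ coordinates of $B$. By (3.1),

$$(4.3)\qquad\sum_i\lambda_i(\beta_i+\kappa\nabla_yu_i)-A=\Phi_1+\kappa\nabla_y\Phi_2 .$$

So it is enough to make $\Phi$ vanish on a neighborhood of $\Omega$.

By Lemma 3.1, $\Phi$ is a $C^\infty$ map from a neighborhood of $(0,\mathbf d^0)$ in $\mathcal E^n\times\mathcal D$ to $\mathcal F=\mathcal C^{n-1}\times\mathcal E$. We have

$$(4.4)\qquad\Phi(0,\mathbf d)=\Big(\sum_iw_i\beta_i/\gamma_i-A,\ 0\Big).$$

Both $\mu_i$ and $u_i$ vanish at $(0,\mathbf d^0)$. Hence the derivative of $\Phi$ with respect to $u$ at this point is
$$Lv=\Big(-\sum_i\Big[\frac{w_i\beta_i^0}{(\gamma_i^0)^2}\,\partial_tv_i+\kappa^0v_i\nabla_y\lambda_i^0\Big],\ \ \sum_i\lambda_i^0v_i\Big).$$
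It contains no derivative of $v$ with respect to $y$.

*The linear problem.* Take an open box $\Omega_1\supset\Omega$ on whose closure (ii) still holds. Take $\chi\in C_c^\infty(\Omega_1)$ equal to $1$ on an open set $O\supset\Omega$. Given $\phi=(a,b)\in\mathcal F$, we solve $Lv=\chi\phi$ on $\Omega_1$, with $v=0$ on the face where $t$ is smallest.

Since $\chi b$ vanishes on that face, the last equation may be replaced by its derivative in $t$. The system becomes
$$M\partial_tv+M_1v=\big(\chi a,\ \partial_t(\chi b)\big)$$
with smooth matrices $M$ and $M_1$. The $i$-th column of $M$ is $w_i(\gamma_i^0)^{-2}(-\beta_i^0,\gamma_i^0)$, so $M$ is invertible by (ii). This is a linear system of ordinary differential equations in $t$, with $y$ as a parameter.

Let $v$ be its solution and put $R\phi=\chi v$, extended by zero. Variation of constants gives

$$(4.5)\qquad R\phi(y,t)=\int_{-\infty}^t\Gamma(y,t,s)\,(a,b,\partial_tb)(y,s)\,ds$$

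with a matrix $\Gamma\in C_c^\infty(\mathbb R^{n+1})$. Differentiating (4.5) shows that $R:\mathcal F\to\mathcal E^n$ is bounded. More precisely, for kernels supported in a fixed compact set, the operator norm is at most a constant times the $C^3$ norm of the kernel. By construction,

$$(4.6)\qquad LR\phi=\phi\quad\text{on }O .$$

*The nonlinear problem.* Put
$$\Psi(\phi,\mathbf d)=\phi+\Phi(R\phi,\mathbf d)-LR\phi\in\mathcal F .$$
Then $\Psi(0,\mathbf d^0)=0$, and the derivative of $\Psi$ in $\phi$ at this point is the identity.

To obtain higher regularity at the same time, we add a parameter. For $h\in\mathbb R^n$ let $\tau_h$ be translation by $h$, acting trivially on $\kappa$, and put
$$\Psi^h(\phi,\mathbf d)=\tau_h\Psi(\tau_{-h}\phi,\tau_{-h}\mathbf d).$$
Since $\Pi$ and $B$ commute with translations, $\Psi^h$ is given by the same formulas as $\Psi$, with the fixed smooth functions $\beta^0,\gamma^0,\lambda^0,\Gamma$ replaced by their translates. Therefore $\Psi^h(\phi,\mathbf d)$ is of class $C^\infty$ jointly in $(h,\phi,\mathbf d)$.

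By the implicit function theorem there are a ball $\mathcal B\subset\mathcal F$ centered at $0$ and an open neighborhood $\mathcal N$ of $\mathbf d^0$ with the following property. For small $h$ and $\mathbf d\in\mathcal N$, the map $\Psi^h(\cdot,\mathbf d)$ has exactly one zero $\phi(h,\mathbf d)$ in $\mathcal B$, and this zero is a $C^\infty$ function of $(h,\mathbf d)$. We may assume that $\|D_\phi\Psi-I\|\le1/2$ on $\mathcal B\times\mathcal N$.

Let $\phi=\phi(0,\mathbf d)$ and $u=R\phi$. Then $\Phi(u,\mathbf d)=LR\phi-\phi$ vanishes on $O$ by (4.6), and (4.3) gives (4.1). The mean value inequality gives $\|\phi\|\le2\|\Phi(0,\mathbf d)\|$. Together with (4.4) this proves (4.2).

*Regularity.* Since $\mathbf d$ is of class $C^k$, the map $h\mapsto\tau_h\mathbf d$ is of class $C^{k-2}$ with values in $\mathcal D$. In particular $\tau_h\mathbf d\in\mathcal N$ for small $h$. The element $\tau_h\phi$ lies in $\mathcal B$ and is a zero of $\Psi^h(\cdot,\tau_h\mathbf d)$. By uniqueness, $\tau_h\phi=\phi(h,\tau_h\mathbf d)$. Hence
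$$h\mapsto\tau_hu=(\tau_hR\tau_{-h})\,\phi(h,\tau_h\mathbf d)$$
is of class $C^{k-2}$ near $h=0$, with values in $\mathcal E^n$. Evaluating second derivatives at an arbitrary point, we see that $\nabla^2u_i$ is of class $C^{k-2}$. ■

**Remark 4.2.** The use of translations in the last step is the parameter trick known from the work of Angenent [3].

In our applications the data are given only on an open convex neighborhood of $\Omega$. We extend them by composing with $\theta(z)=z_*+\zeta(z)(z-z_*)$. Here $z_*\in\Omega$, and $0\le\zeta\le1$ is a smooth function, compactly supported in that neighborhood and equal to $1$ around $\Omega$. This leaves the data unchanged on $\Omega$ and preserves pointwise relations such as (i).

## 5. Decompositions with $n$ consumers

We begin with the global result. It uses Theorem 4.1 at the degenerate value $\kappa^0=0$.

**Theorem 5.1.** *Let $X$ be a Walras map of class $C^k$ on $U$, $2\le k\le\infty$. Let $K\subset U$ be compact and let $w_1,\dots,w_n$ be shares. Then there are regular functions $f_1,\dots,f_n$ of class $C^k$ near $K$ such that*
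$$X=w_1x_{f_1}+\dots+w_nx_{f_n}\quad\text{near }K .$$

**Proof.** We may assume that $K$ is convex. In the coordinates $z$, choose a compact box $\Omega\subset P$ whose interior contains the image of $K$. After multiplication by a cutoff function, $-X'$ becomes a $C^k$ map $A$ on $P$, unchanged around the image of $K$.

Choose affinely independent vectors $b_1,\dots,b_n\in\mathbb R^{n-1}$ with $\sum w_ib_i=0$. Consider (4.1) with
$$\beta_i=b_i+\varepsilon y,\qquad\gamma_i=t,\qquad\kappa=\varepsilon,$$
and with right side $\varepsilon A$. For $\varepsilon=0$ these data are smooth and satisfy (i) and (ii) of Theorem 4.1. So for small $\varepsilon>0$ there is a $C^k$ solution on $\Omega$ with $\|u\|_2=O(\varepsilon)$. Put
$$g_i(z)=\frac1\varepsilon\,b_i^\top y+\frac12|z|^2+u_i(z).$$
On $\Omega$ we have
$$\nabla_yg_i=\varepsilon^{-1}(\beta_i+\varepsilon\nabla_yu_i),\qquad\partial_tg_i=\gamma_i+\partial_tu_i>0 .$$
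Dividing (4.1) by $\varepsilon$ gives (2.4). For small $\varepsilon$ the matrix $\nabla^2g_i=I+\nabla^2u_i$ is positive definite, so $g_i$ satisfies (QH). Lemma 2.2 completes the proof. ■

**Remark 5.2.** The theorem holds for any $N\ge n$ shares, since the consumers can be arranged in $n$ groups with a common $f_i$ in each group.

The demands constructed here are large and have coordinates of both signs. They can be read as net purchases. Give consumer $i$, in addition to the money income $w_i$, an endowment $e_i\in P$ so large that $e_i+w_ix_{f_i}(p)\in P$ on $K$. With $V_i$ from Proposition 2.1 and the utility $V_i((\xi-e_i)/w_i)$, all consumption is positive and the total net demand is $X$.

The dispersion of the individual demands in the proof decreases rapidly with $t$. This is the opposite of Hildenbrand's hypothesis of increasing dispersion [10].

Locally no endowments are needed, and the consumers can even buy almost the same bundle per unit of income.

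**Theorem 5.3.** *Let $X$ be a Walras map of class $C^k$ on $U$, $2\le k\le\infty$. Let $a\in U$, $\eta>0$, and let $w_1,\dots,w_n$ be shares. Then on some neighborhood of $a$ the map $X$ has a $C^k$ decomposition with these shares and with $|x_{f_i}-X(a)|<\eta$ for all $i$. In particular, if $X(a)\in P$, the decomposition can be chosen positive.*

**Proof.** We solve (2.4), after translating the image of $a$ to $z=0$. Choose affinely independent vectors $b_i$, as close to $A(0)$ as we wish, with $\sum w_ib_i=A(0)$. The vectors $(b_i,1)$ form a basis of $\mathbb R^n$. Hence there are $c_i\in\mathbb R^{n-1}$ such that, as $(n-1)\times n$ matrices,
$$\sum_iw_i\,c_i\,(b_i^\top,1)=DA(0)-(I,0).$$
Put
$$q_i(z)=(b_i^\top y+t)(1+c_i^\top y)+\tfrac12|y|^2 .$$
Then
$$\frac{\nabla_yq_i}{\partial_tq_i}=b_i+\frac{(b_i^\top y+t)c_i+y}{1+c_i^\top y}.$$
So the $C^2$ map $E=A-\sum w_i\nabla_yq_i/\partial_tq_i$ satisfies $E(0)=0$ and $DE(0)=0$.

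If $\xi=(v,s)\ne0$ is orthogonal to $\nabla q_i(0)=(b_i,1)$, then $v\neq0$ and $\xi^\top\nabla^2q_i\,\xi=|v|^2>0$. Thus $q_i$ satisfies (QH) at $0$.

Now take $\Omega=[-1,1]^n$, $\kappa=1$, and the data
$$\beta_i(z)=(\nabla_yq_i)(\varepsilon\theta(z)),\qquad\gamma_i(z)=(\partial_tq_i)(\varepsilon\theta(z)),\qquad A(\varepsilon\theta(z)).$$
As $\varepsilon\to0$ they converge in $\mathcal D$ to the constant data $b_i$, $1$, $A(0)$, which satisfy (i) and (ii) of Theorem 4.1. Moreover $\|E(\varepsilon\theta)\|_2=O(\varepsilon^2)$. For small $\varepsilon>0$ we therefore get a $C^k$ solution with $\|u\|_2=O(\varepsilon^2)$. The functions
$$g_i(z)=q_i(z)+\varepsilon u_i(z/\varepsilon)$$
solve (2.4) on $\varepsilon\Omega$. On this box,
$$\nabla g_i=(b_i,1)+O(\varepsilon),\qquad\nabla^2g_i=\nabla^2q_i+O(\varepsilon).$$
Condition (QH) is open in the pair (gradient, Hessian), so it holds for $g_i$ when $\varepsilon$ is small. Finally $x_{f_i}'=-b_i+O(\varepsilon)$, and the last coordinate is determined by $p^\top x_{f_i}=1$. This gives the required closeness to $X(a)$. ■

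**Remark 5.4.** Matching first derivatives at one point, as we did with the $q_i$, is the step known from [18, 8]. For analytic $X$, local decomposability is the theorem of Chiappori and Ekeland [5]. They also allow price-dependent incomes, which we do not consider.

The third application shows that a positive decomposition with independent demands is stable on compact sets.

**Proposition 5.5.** *Let $X^0=\sum_{i=1}^nw_ix_{f_i^0}$ be a positive $C^\infty$ decomposition on $P$ in which the gradients $\nabla f_i^0$ are linearly independent at every point. Let $K,K_0\subset U$ be compact convex sets with $K\subset\operatorname{int}K_0$. Then there is $\eta>0$ such that every $C^k$ Walras map $X$ on $U$ with $\|X-X^0\|_{C^2(K_0)}<\eta$ has a positive $C^k$ decomposition near $K$ with the same shares.*

**Proof.** Pass to the coordinates $z$, and let $\Omega\subset P$ be a compact box containing the image of $K_0$. Put $(\beta_i^0,\gamma_i^0)=\nabla g_i^0$, $\kappa^0=1$ and $A^0=-(X^0)'$. These data satisfy (i) and (ii) of Theorem 4.1.

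Let $\psi$ be a smooth cutoff function, equal to $1$ around the image of $K$ and supported in the interior of the image of $K_0$. Change only the right side, to $A^0-\psi\,(X-X^0)'$. For small $\eta$ we obtain a $C^k$ solution with $\|u\|_2=O(\eta)$. The functions $g_i^0+u_i$ solve (2.4) around the image of $K$. On the compact set $K_0$, regularity and positivity persist under small $C^2$ perturbations. ■

## 6. Positive decompositions on compact sets

Positive demands are bounded, since $0\le(x_f)_j\le1/p_j$. Together with (2.1), this leads to restrictions that survive averaging.

**Definition 6.1.** Let $F\subset P$ be finite. A map $x:F\to[0,\infty)^n$ with $p^\top x(p)=1$ is an *acyclic choice* if the points of $F$ can be numbered $p^1,\dots,p^r$ so that
$$j<l\quad\text{implies}\quad(p^j)^\top x(p^l)>1 .$$
The closed convex hull of the acyclic choices on $F$ is denoted by $\mathcal A(F)$.

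Acyclicity is the version of the strong axiom of revealed preference used by Chiappori and Rochet [6]. The set $\mathcal A(F)$ is a polytope, so membership in it is a finite system of linear inequalities. These are the counterpart, for mean demand, of the conditions of McFadden and Richter [15].

Let $\mathcal I$ be the set of all maps $x_f:P\to P$ with $f$ regular and of class $C^\infty$ on $P$. Let $[p]_j$ be the point obtained by rounding each coordinate of $p$ down to a multiple of $1/j$.

**Lemma 6.2.** *For every compact $K_1\subset P$,*
$$\lim_{j\to\infty}\ \sup_{x\in\operatorname{conv}\mathcal I}\int_{K_1}|x(p)-x([p]_j)|\,dp=0 .$$

**Proof.** By convexity of the integral it suffices to consider $x\in\mathcal I$. Suppose that along a subsequence there are $x_j\in\mathcal I$ for which the integrals stay above a positive constant. Let $K_2\subset P$ be a compact neighborhood of $K_1$. The graphs of the $x_j$ over $K_2$ lie in a fixed compact set, so we may assume that they converge in the Hausdorff metric to a compact set $G$.

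No two points $(p,\xi),(q,\tilde\xi)\in G$ satisfy both

$$(6.1)\qquad\xi^\top(q-p)<0\quad\text{and}\quad\tilde\xi^\top(p-q)<0 .$$

Indeed, (6.1) is an open condition, and (2.1) excludes it on the graph of each $x_j$.

For $v\in\mathbb Q^n\setminus\{0\}$ let $E_v$ be the set of all $p$ over which $G$ has points $(p,\xi),(p,\tilde\xi)$ with $\xi^\top v<0<\tilde\xi^\top v$. This set is $\sigma$-compact. If $p$ and $q=p+sv$ with $s>0$ both belonged to it, we would obtain (6.1). So $E_v$ meets each line parallel to $v$ at most once, and it is a null set by Fubini's theorem.

Two distinct vectors $\xi,\tilde\xi$ over the same $p$ are linearly independent, because $p^\top\xi=p^\top\tilde\xi=1$. Hence such a $p$ lies in some $E_v$. It follows that $G$ has only one point over almost every $p\in K_1$. For these $p$ we have $x_j(p)-x_j([p]_j)\to0$. Dominated convergence now gives a contradiction. ■

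**Lemma 6.3.** *Let $X\in C^2(U,\mathbb R^n)$ satisfy $X|_F\in\mathcal A(F)$ for every finite $F\subset U$. Then for every compact convex $K_0\subset U$, the map $X$ lies in the closure of $\operatorname{conv}\mathcal I$ in the norm of $C^2(K_0)$.*

**Proof.** We first approximate on finite sets, by a construction in the manner of Afriat [1] and of [6]. Let $x$ be an acyclic choice on $F$, numbered as in Definition 6.1. Consider the affine functions
$$a_l(p)=v_l-\lambda_l\,x(p^l)^\top(p-p^l).$$
Successively choose $v_l>\max_{j<l}a_j(p^l)$, and then $\lambda_l>0$ so large that $a_l(p^j)<v_j$ for all $j<l$. At $p^l$ the function $a_l$ is then strictly larger than all the others. For $s>0$ the function
$$f_s(p)=\frac1s\Big(\log\sum_le^{s\,a_l(p)}-\sum_{i=1}^n\log p_i\Big)$$
has a positive definite Hessian and negative partial derivatives on $P$, so $x_{f_s}\in\mathcal I$. As $s\to\infty$ we have $\nabla f_s(p^l)\to-\lambda_lx(p^l)$, and hence $x_{f_s}(p^l)\to x(p^l)$. Consequently every element of $\mathcal A(F)$ is a limit of restrictions of elements of $\operatorname{conv}\mathcal I$.

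Next let $K_1\subset U$ be a compact neighborhood of $K_0$. For large $j$ the finite set $\{[p]_j:p\in K_1\}$ lies in $U$. Choose $X_j\in\operatorname{conv}\mathcal I$ within $1/j$ of $X$ on this set. By Lemma 6.2 and the continuity of $X$, we have $X_j\to X$ in $L^1(K_1)$.

Finally we smooth by changing the units of the goods. Write $s\circ p$ for the coordinatewise product, and for $s\in P$ put
$$Z^s(p)=s\circ Z(s\circ p).$$
If $Z=x_f$, then $Z^s$ is the demand of $p\mapsto f(s\circ p)$. So this operation preserves $\mathcal I$. Let $\varphi$ be a smooth probability density with small support around $(1,\dots,1)$, and put $JZ=\int\varphi(s)Z^s\,ds$.

The map $s\mapsto X_j^s$ is continuous with values in $C^2(K_0)$, so $JX_j$ lies in the closure of $\operatorname{conv}\mathcal I$. The substitution $q=s\circ p$ shows that $J$ has a smooth kernel and is bounded from $L^1(K_1)$ to $C^2(K_0)$. Hence $JX$ lies in the same closure. As the support of $\varphi$ shrinks, $JX\to X$ in $C^2(K_0)$. ■

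Let
$$X_0(p)=\frac1n\Big(\frac1{p_1},\dots,\frac1{p_n}\Big)$$
be the symmetric Cobb–Douglas demand. We compare the following two conditions.

- (R1) $X|_F\in\mathcal A(F)$ for every finite $F\subset U$.
- (R2) For every compact $K\subset U$, every $0<\delta<1$ and all sufficiently large $N$, the map $(1-\delta)X+\delta X_0$ has a positive $C^k$ decomposition near $K$ with $N$ equal shares.

**Theorem 6.4.** *For a Walras map $X$ of class $C^k$ on $U$, $2\le k\le\infty$, conditions (R1) and (R2) are equivalent.*

**Proof.** (R2)$\Rightarrow$(R1): Take $K=F$. For each function $f_i$ of the decomposition, number the points of $F$ by nondecreasing values of $f_i$. By (2.1), $x_{f_i}|_F$ is an acyclic choice. Hence the restriction of $(1-\delta)X+\delta X_0$ belongs to $\mathcal A(F)$. Let $\delta\to0$.

(R1)$\Rightarrow$(R2): We may assume that $K$ is convex. Let $K_0\subset U$ be a compact convex neighborhood of $K$. The functions
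$$f_i^0(p)=-\log p_i-\sum_{j=1}^n\log p_j\qquad(i=1,\dots,n)$$
have linearly independent gradients and give a positive decomposition of $X_0$ with equal shares. Let $\eta$ be the number provided for them by Proposition 5.5.

By Lemma 6.3 there is a finite convex combination $Z=\sum_{j\ge1}\alpha_jx_j$ of elements of $\mathcal I$ with
$$\frac{1-\delta}{\delta}\,\|X-Z\|_{C^2(K_0)}<\eta .$$
For large $N$ choose nonnegative integers $N_0,N_1,\dots$ with $nN_0+\sum_{j\ge1}N_j=N$, in such a way that $nN_0/N\to\delta$ and $N_j/N\to(1-\delta)\alpha_j$ as $N\to\infty$. Define $Y_N$ by

$$(6.2)\qquad(1-\delta)X+\delta X_0=\frac{nN_0}{N}\,Y_N+\frac1N\sum_{j\ge1}N_jx_j .$$

Then $Y_N$ is a $C^k$ Walras map, and
$$Y_N\to X_0+\frac{1-\delta}{\delta}(X-Z)\quad\text{in }C^2(K_0).$$
So for large $N$, Proposition 5.5 gives a positive $C^k$ decomposition $Y_N=\frac1n\sum_{i=1}^nx_{f_i}$ near $K$. Substituting it into (6.2) proves (R2). ■

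**Corollary 6.5.** *Let $X$ be a Walras map of class $C^k$, $2\le k\le\infty$, and suppose that $X+\varepsilon(X-X_0)$ satisfies (R1) for some $\varepsilon>0$. Then near every compact subset of $U$, the map $X$ itself has a positive $C^k$ decomposition with finitely many equal shares.*

**Proof.** Apply (R2) to $X+\varepsilon(X-X_0)$ with $\delta=\varepsilon/(1+\varepsilon)$. ■

**Remark 6.6.** The value $\delta=0$ cannot be allowed in (R2). The map $(1/p_1,0,\dots,0)$ satisfies (R1), being a limit of Cobb–Douglas demands, but it has no positive decomposition.

## 7. Sharpness of the hypotheses

We close by examining the assumptions of Theorem 5.1. Decompositions are understood as in Definition 1.2, with regular functions $f_i$ and arbitrary shares.

**Theorem 7.1.**

- (i) *The analytic Walras map given by $X'=y$ has no decomposition with $N<n$ on any nonempty open subset of $P$.*
- (ii) *The same map has no decomposition on the whole of $P$, for any $N$.*
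- (iii) *If $n\ge3$, there is a Walras map with locally Lipschitz first derivatives that has no decomposition on any nonempty open subset of $P$, for any $N$.*
- (iv) *The positive analytic Walras map $X(p)=p/|p|^2$ has no positive decomposition near a suitable compact subset of $P$, for any $N$.*

**Proof.** In each case suppose that a decomposition exists. Write $x^i=x_{f_i}'$, and let $S_i$ be the matrix (2.3) of $x^i$.

(i) Fix a point. Since $\sum w_i(x^i-X')=0$, the vectors $x^i-X'$ span a space of dimension at most $N-1\le n-2$. Take $v\ne0$ in $\mathbb R^{n-1}$ orthogonal to them. Then
$$0>\sum_iw_i\,v^\top S_iv=v^\top(D_yX')v+(v^\top\partial_tX')(v^\top X')=|v|^2,$$
a contradiction.

(ii) The first diagonal entry of $\sum w_iS_i$ is negative, that is,
$$1+\frac12\,\partial_t\sum_iw_i(x^i_1)^2<0 .$$
For fixed $y$, the nonnegative function $\sum w_i(x_1^i)^2$ would have derivative less than $-2$ on the whole half-line $t>0$. This is impossible.

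(iii) Let $h$ be a function of one variable that has a Lipschitz derivative but is not of class $C^2$ on any interval. Put $X'=(0,h(y_1),0,\dots,0)$, and work in a box on which the decomposition holds. The symmetry of the $S_i$ gives

$$(7.1)\qquad\frac{dh}{dy_1}=\sum_iw_i\big(x_2^i\,\partial_tx_1^i-x_1^i\,\partial_tx_2^i\big).$$

Let $\varphi(t)$ be a smooth function with integral $1$, compactly supported in the interior of the $t$-interval of the box. For $C^1$ functions $a,b$, the integral $\int\varphi\,a\,\partial_tb\,dt$ has the continuous $y_1$-derivative
$$\int\big(\varphi\,\partial_{y_1}a\,\partial_tb-\partial_t(\varphi a)\,\partial_{y_1}b\big)\,dt .$$
For smooth $a,b$ this follows from integration by parts, and in general by approximation in $C^1$. Integrating (7.1) against $\varphi$, we find that $h$ is of class $C^2$ on an interval, a contradiction.

(iv) Let $p\ne q$. By (2.1), a positive demand $x_f$ satisfies $p^\top x_f(q)+q^\top x_f(p)>1$, because one term exceeds $1$ and the other is positive. This inequality passes to averages. It fails for $X$ when $p,q\in P$ are unit vectors with $p^\top q<1/2$. ■

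**Remark 7.2.** The argument for (i) is classical (cf. [8, 16]), and it is also known that nonnegativity restricts market demand globally [16]. By (iv), positivity cannot be added to the conclusion of Theorem 5.1. Theorem 6.4 shows that, apart from boundary cases and with enough consumers, obstructions on finite samples like the one in (iv) are the only ones for $C^2$ maps on compact sets.
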